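\documentclass[orivec]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\MRIP}{\mathsf{MRIP}}
\newcommand{\RIP}{\mathsf{RIP}}
\newcommand{\PNP}{\mathsf{P}_{||}^{\mathsf{NP}}}
\newcommand{\PNPq}[1]{\mathsf{P}_{||}^{\mathsf{NP}[#1]}}
\newcommand{\Look}{\mathsf{Look}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Dec}{Dec}

\title{Efficient Rational Proofs:\\ Trading Verification Time for Utility Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A client that outsources a computation can use a rational proof to make the right answer the most profitable one for its providers. The proof has \emph{utility gap} $g$ if a wrong answer costs the providers more than a $1/g$ fraction of the budget. For languages decidable in polynomial time with $O(\gamma(n))$ parallel $\NP$ queries, Chen, McCauley and Singh gave two kinds of protocols. One has logarithmic verification time and communication, and an unspecified polynomial gap. The other has gap $O(\gamma)$, and polynomial time and communication.

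We strengthen both results with a single tradeoff. For constructible $\gamma$ and $\log n\le T\le n$, these languages have two-prover protocols with verification time $O(T)$, gap $O(\gamma n/T)$, and logarithmic communication, space and randomness. For constant $\gamma$ this is optimal, so the best gap that covers all of $\NP$ in logarithmic time is $\Theta(n/\log n)$. For $T\ge\gamma n^{\varepsilon}$ it is optimal among verifiers with logarithmic randomness, unless the polynomial hierarchy collapses. Finally, applying a fixed error-correcting code to the language gives logarithmic time and gap $O(\gamma)$ together, with no promise that the input is a codeword. In particular, some $\NP$-complete language has a logarithmic-time protocol with constant gap.
\end{abstract}

\section{Introduction}

A small device that buys computation from a cloud provider cannot afford to check the result by repeating the work. It does, however, control the bill. Rational proofs, introduced by Azar and Micali~\cite{AM12}, make use of this. The client (the \emph{verifier}) exchanges messages with the providers (the \emph{provers}) and then pays them according to a public rule. The rule is chosen so that provers who maximize their expected payment report the correct answer.

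Such a protocol is useful if it is cheap to run and if lying is noticeably expensive. This paper studies how far the two requirements can be met together.

\paragraph{\bf Utility Gap.}
Scale the payments to lie in $[0,1]$. A protocol has utility gap $g$ if every strategy that reports the wrong answer earns more than $1/g$ below the optimum. A smaller gap is thus a stronger guarantee: a budget of $g$ dollars makes every lie cost at least a dollar.

\paragraph{\bf Efficient Protocols.}
Let $\PNPq{\gamma}$ be the class of languages decidable in polynomial time with $O(\gamma(n))$ nonadaptive queries to $\NP$, and let $\PNP$ be its union over all polynomials $\gamma$. Building on~\cite{AM13}, Chen, McCauley and Singh~\cite{CMS18} proved two characterizations.

Their Theorem~2 states that two provers, five rounds, and logarithmic time and communication capture $\PNP$. The gap is an unspecified polynomial, and their reduction to logarithmic communication divides the payments by the length of a polynomially long transcript. Their Theorem~3 states that one-round protocols with logarithmic space and randomness and gap $O(\gamma)$ capture $\PNPq{\gamma}$. There, time and communication are polynomial. They point out that a constant gap is hard to obtain when the verifier has no time to read its input.

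We show that reading the input is the only obstacle to a small gap in logarithmic time, and we quantify its cost.

\subsection{Results and Contributions}

Throughout, $\gamma$ is polynomially bounded, and $\gamma$ and $T$ satisfy the mild constructibility conditions of Section~\ref{sec:costs}. Verifiers are multitape Turing machines with random access to the input.

\paragraph{\bf Time-efficient rational proofs.}
The protocols below have two provers, five rounds, and $O(\log n)$ communication, space and randomness, as in Theorem~2 of~\cite{CMS18}. Each also has a one-prover, one-round version with polynomial communication.
\begin{itemize}[leftmargin=*]
\item {\bf A tradeoff between time and gap.} For $\log n\le T\le n$, every language in $\PNPq{\gamma}$ has a protocol with time $O(T)$ and gap $O(\gamma n/T)$ (Theorem~\ref{thm:main}). For example, every language in $\NP$ has gap $O(n/\log n)$ in logarithmic time, however long its witnesses are.

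\item {\bf A general speedup.} Suppose a polynomial-time verifier with logarithmic randomness reads $q$ input bits and achieves gap $g$. Then a logarithmic-time verifier that reads one input bit achieves gap $O(qg)$ for the same language (Theorem~\ref{thm:speedup}). The tradeoff follows from a version of this statement for blocks of input bits.

\item {\bf Constant gap.} There is a fixed code $\Enc$ of linear length such that $L\in\PNPq{\gamma}$ if and only if $\{\Enc(z):z\in L\}$ has a logarithmic-time protocol with gap $O(\gamma)$, where $\gamma$ is evaluated at the message length (Theorem~\ref{thm:code}). The protocol is correct on all strings, including non-codewords. It yields an $\NP$-complete language with constant gap and logarithmic verification time.
\end{itemize}

\paragraph{\bf Space-efficient rational proofs.}
At $T=n$ the tradeoff characterizes $\PNPq{\gamma}$ exactly, with gap $O(\gamma)$ and logarithmic space and randomness (Theorem~\ref{thm:space}). Compared with Theorem~3 of~\cite{CMS18}, the time drops from polynomial to linear. With a second prover, the communication also drops from polynomial to logarithmic. The second prover is needed for this unless $\mathsf P=\NP$.

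\paragraph{\bf Limits on the utility gap.}
A verifier running in time $O(T)$ reads $O(T)$ input bits. We derive three lower bounds from this.
\begin{itemize}[leftmargin=*]
\item For constant $\gamma$, the tradeoff is optimal up to a constant factor for every $T$. This is unconditional (Theorem~\ref{thm:parity}).
\item For $T\ge\gamma n^\varepsilon$, it is optimal up to a constant factor among verifiers with logarithmic randomness, unless $\mathsf{coNP}\subseteq\NP/\mathrm{poly}$ (Theorem~\ref{thm:ph}).
\item For $\gamma=n^a$ and every $T$, no such verifier improves it by a polynomial factor, unless a fixed polynomial number of queries and logarithmic advice suffice for all of $\PNP$ (Theorem~\ref{thm:exponent}). This hypothesis is less standard than the previous one.
\end{itemize}
We leave open whether the tradeoff is optimal up to a constant factor when $\gamma$ is unbounded and $T=\log n$.

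\subsection{Additional Related Work}

Azar and Micali~\cite{AM13} introduced logarithmic-time rational verifiers and characterized $\PNP$ using one prover and polynomial communication. Chen, McCauley and Singh introduced the models with cooperative~\cite{CMS16} and non-cooperative~\cite{CMS19} provers, and studied the utility gap of polynomial-time verifiers in both. Musatov and Potapov~\cite{MP23} study rounds and communication, also for polynomial-time verifiers.

Campanelli and Gennaro~\cite{CG17} give sublinear-time verifiers for space-bounded computations, along with conditional impossibility results. Rational arguments~\cite{GHRV14,GHRV16,CGG24} achieve sublinear verification against computationally bounded provers. We know of no earlier improvement to the two characterizations of~\cite{CMS18} discussed above.

Our protocols use established ideas from probabilistically checkable proofs. Fast verification of encoded inputs is due to Babai et al.~\cite{BFLS91}, and composition to Arora and Safra~\cite{AS98}. Attaching to one codeword a separate proof of proximity for each value to be decoded comes from Ben-Sasson et al.~\cite{BGHSV06}. We use the proofs of proximity of~\cite{BGHSV05,Mie09} as a black box. Simulating an oracle with two provers follows~\cite{FRS94} and, for rational provers,~\cite{CMS16,CMS18}. Our fingerprint is a variant of a small-bias construction of Alon et al.~\cite{AGHP92}, and streaming interactive proofs~\cite{CTY11} use fingerprints of the input in a similar way.

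Raz, Tardos, Verbitsky and Vereshchagin~\cite{RTVV99} used error-correcting codes to build a total function with constant Merlin--Arthur query complexity and linear certificate complexity. Their idea is what lets Theorem~\ref{thm:code} handle non-codewords. Our lower bounds use query probabilities, as in randomized certificate complexity~\cite{RTVV99,Aar08}. Theorem~\ref{thm:ph} combines these with Kadin's easy/hard argument~\cite{Kad88}.

\section{Preliminaries}

We use the model of~\cite{CMS16,CMS18}. A probabilistic verifier $V$ holds an input $x$ of length $n\ge2$ and talks privately to provers who cannot talk to each other. Rounds alternate between the provers and the verifier, starting with the provers. The first bit sent by the first prover is the \emph{answer bit} $c$, which $V$ outputs. At the end $V$ computes a payment, a finite binary fraction in $[0,1]$.

A strategy profile $s$ maps each prover's view to its next message, and so determines an answer bit $c(s)$. The provers cooperate, and they choose $s$ knowing $x$. Let $u(s;x)$ be the expected payment, and put
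\[
u_c(x)=\max_{s:\,c(s)=c}u(s;x),\qquad u^*(x)=\max\{u_0(x),u_1(x)\}.
\]
We write $L(x)$ for the indicator of $x\in L$, and $\lambda$ for the number of binary digits of $n$.

\subsection{Utility Gap and Input Queries}

\begin{definition}[\cite{CMS16,CMS18}]
A protocol is a rational proof for $L$ with \emph{utility gap} $g(n)$ if $u_{L(x)}(x)>u_{1-L(x)}(x)+1/g(n)$ for every $n$ and every $x$ of length $n$.
\end{definition}

A strategy chosen for one input can be played on another. Both our protocols and our lower bounds rest on comparing the two payments.

\begin{lemma}\label{lem:hybrid}
Let $|x|=|y|$. Let $p$ be the probability that $V$, on input $y$ and against $s$, reads a position where $x$ and $y$ differ. Then $u(s;x)\ge u(s;y)-p$.
\end{lemma}
\begin{proof}
For coins on which no such position is read, the executions on $x$ and $y$ are identical. For all other coins the payments differ by at most $1$. \qed
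\end{proof}

Let $w_i(s;y)$ be the probability that $V$ reads position $i$ on input $y$ against $s$. If $V$ always reads at most $q$ input bits, then $\sum_i w_i(s;y)\le q$.

\subsection{Computational Costs of Rational Proofs}\label{sec:costs}

\paragraph{\bf Verification costs.}
The verifier is a multitape Turing machine that is given $n$ in binary. As usual for logarithmic time~\cite{BIS90}, it reads the input, and any long message, through an address tape that queries do not erase. Positions are numbered from $0$, and positions past the end read as $0$. By incrementing the address, it can read $B$ consecutive bits in time $O(B+\log n)$.\footnote{If instead each query costs $\Theta(\log n)$ steps, a logarithmic-time verifier reads $O(1)$ input bits. The two-prover protocol of Theorem~\ref{thm:main} with $B=1$ then has gap $O(\gamma n)$, which Theorem~\ref{thm:parity} again shows to be optimal for constant $\gamma$.} All resource bounds hold for every input, coin sequence and strategy.

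A positive integer-valued function of $n$ is \emph{proper} if it is polynomially bounded and computable in time $\poly(n)$. As in~\cite{CMS18}, $\gamma$ is always proper. A \emph{block size} is a power of two $B(n)\le 2n$ that is computable from $n$ in time $O(B+\log n)$ and space $O(\log n)$. Examples are $1$, the least power of two that is at least $\lambda$, and the least power of two that is at least $n$. The time bounds $T$ of the introduction are those within a constant factor of a block size. The $i$th \emph{block} $x^{(i)}$ of $x$ consists of positions $iB,\dots,(i+1)B-1$.

\paragraph{\bf Protocol costs.}
Our notation differs from that of~\cite{CMS18}, because only time and gap vary here. In both classes below, the verifier uses time $O(T)$ and space and randomness $O(\log n)$, and the utility gap is $O(g)$.
\begin{itemize}[leftmargin=*]
\item $\MRIP[T,g]$: two provers, five rounds, and $O(\log n)$ communication.
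\item $\RIP[T,g]$: one prover, one round, and polynomial communication.
\end{itemize}

More generally, a protocol is \emph{randomness-efficient} if it uses polynomial time and communication and $O(\log n)$ coins, with any number of provers and rounds. A \emph{table} is a list of triples (prover, view, message). It defines a strategy profile, valid on every input, in which unlisted views are answered with zeros. We read a malformed string as the empty table. In a randomness-efficient protocol, only polynomially many views occur for a given input and strategy. So on each input, every strategy behaves like a table of a fixed polynomial length.

The following is the threshold argument of~\cite{CMS18}.

\begin{lemma}\label{lem:threshold}
For a randomness-efficient protocol, the set of triples $(x,c,\theta)$ with $\theta$ rational and $u_c(x)\ge\theta$ is in $\NP$. If the protocol is a rational proof for $L$ with proper gap $g$, then $L\in\PNPq{g}$.
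\end{lemma}
\begin{proof}
For the first claim, guess a table with answer bit $c$ and average its payment over all coin sequences. For the second, ask whether $u_c(x)\ge j/g$ for $c\in\{0,1\}$ and $j=0,\dots,g$. The largest $j$ with a positive answer is $j^*=\lfloor g u^*(x)\rfloor$. Since $g u_{1-L(x)}(x)<g u^*(x)-1<j^*$, only $c=L(x)$ gets a positive answer at $j^*$. \qed
\end{proof}

\section{Verification in Logarithmic Time}\label{sec:time}

Our main theorem covers all running times from logarithmic to linear.

\begin{theorem}\label{thm:main}
For every proper $\gamma$ and every block size $B$,
\[
\PNPq{\gamma}\subseteq \MRIP[B+\log n,\ \gamma n/B]\ \cap\ \RIP[B+\log n,\ \gamma n/B],
\]
and the verifiers read a single block of the input, once. In particular,
\[
\PNPq{\gamma}\subseteq\MRIP[\log n,\ \gamma n/\log n].
\]
\end{theorem}

We obtain it from a transformation that applies to every randomness-efficient protocol. Asymptotically, the loss in the gap depends only on how much of the input the original verifier reads.

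\begin{theorem}\label{thm:speedup}
Let $q$ and $g$ be proper and let $B$ be a block size. Suppose $L$ has a randomness-efficient rational proof with gap $g$ whose verifier reads from at most $q$ blocks of the input. Then
\[
L\in\MRIP[B+\log n,\ qg]\ \cap\ \RIP[B+\log n,\ qg],
\]
and the new verifiers read a single block of the input, once.
\end{theorem}

In the new protocol, the provers commit to a claimed input $y$ and a strategy $s$. The verifier asks them what the old verifier would have read and paid, and compares one block of $y$ with the real input. We first build the tools for this, and then prove the two theorems.

\paragraph{\bf Fingerprints.}
We need a fingerprint with a logarithmic seed that a Turing machine can compute in linear time.

\begin{lemma}\label{lem:finger}
For every $m\ge1$ there are $k=O(\log 2m)$ with $2^k\ge 2m$ and functions $h_\sigma:\{0,1\}^m\to\{0,1\}$, indexed by $\sigma\in\{0,1\}^{3k}$, such that
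\[
\Pr_\sigma[h_\sigma(y)\ne h_\sigma(y')]\ge 1/8\qquad\text{whenever }y\neq y'.
\]
Given $m$ and $\sigma$, a multitape Turing machine computes $h_\sigma(y)$ in one pass over $y$, in time $O(m)$ and space $O(\log 2m)$.
\end{lemma}
\begin{proof}
Let $k$ be the least number of the form $2\cdot3^j$ with $2^k\ge2m$. The polynomial $X^k+X^{k/2}+1$ is irreducible over $\mathbb F_2$~\cite[Theorem~1.1.28]{vL99}, and we use it to identify $\{0,1\}^k$ with $\mathbb F_{2^k}$. Write $\sigma=(a,\alpha,b)$, with $k$ bits in each part.

Pad $y$ with zeros to the next multiple of $k^2$ bits. Replace each group of $k$ bits by its inner product with $a$ modulo $2$. Read the result as the coefficients of a polynomial $p$ over $\mathbb F_{2^k}$, highest coefficient first. Its degree is less than $m$. Set $h_\sigma(y)=\langle b,p(\alpha)\rangle \bmod 2$.

This is linear in $y$, so it suffices to bound $\Pr[h_\sigma(y)=1]$ for $y\ne0$. With probability at least $1/2$ over $a$, we have $p\ne0$. Given this, $p(\alpha)\ne0$ with probability at least $1-m/2^k\ge1/2$. Given both, the last inner product is $1$ with probability $1/2$.

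The inner products with $a$ take $O(1)$ steps per input bit. We evaluate $p$ by Horner's rule as its coefficients arrive. A field multiplication takes $O(k^2)$ steps by shifting and adding, and there is one for every $k^2$ input bits. The total time is $O(m+k^2)=O(m)$, and the space is $O(k)$. \qed
\end{proof}

Let $H(y)=(h_\sigma(y))_\sigma$. This is a polynomial-time computable code with relative distance at least $1/8$ and length between $m$ and $\poly(m)$.

\paragraph{\bf Querying a committed string.}
We use the following theorem of Mie~\cite[Theorem~1]{Mie09}, which builds on~\cite{BGHSV05}, in the case of polynomial time bounds.

\begin{proposition}[\cite{Mie09}]\label{prop:mie}
Let $A\in\NP$ be a language of pairs $(e,Y)$, and let $\delta>0$ be a constant. There is a verifier that gets $e$, gets $K=|Y|$ in binary, and has oracle access to $Y$ and to a proof of length $\poly(|e|+K)$. It tosses $O(\log(|e|+K))$ coins, makes $O(1)$ nonadaptive bit queries, and runs in time $\poly(|e|,\log K)$. Moreover:
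\begin{enumerate}
\item if $(e,Y)\in A$, some proof is accepted with probability $1$;
\item if $Y$ has relative distance at least $\delta$ from every $Y'\in\{0,1\}^K$ with $(e,Y')\in A$, every proof is accepted with probability at most $1/4$.
\end{enumerate}
\end{proposition}

On strings of polynomial length this verifier takes polylogarithmic time, which is more than we have. We therefore let the proof supply its queries, and check them by a second use of the proposition.

For the next two lemmas, let $N\ge n$ be a polynomial in $n$, let $\ell$ be a constant multiple of $\lambda$, and let
\[
F=F_n:\{0,1\}^N\times\{0,1\}^\ell\to\{0,1\}^\ell
\]
be uniformly computable in time $\poly(n)$. An \emph{oracle} is a function whose addresses and entries have a fixed length $O(\log n)$.

\begin{lemma}\label{lem:look}
There is a probabilistic $O(\log n)$-time machine $\Look$ that, on input $(n,\omega)$, makes $O(1)$ adaptive queries to an oracle $\pi$. It outputs a string $v_\pi(\omega)$ that does not depend on its coins, and it accepts or rejects. It has the following properties.
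\begin{enumerate}[label=(\alph*)]
\item For every $z$ there is a $\pi$ such that, for all $\omega$, we have $v_\pi(\omega)=F(z,\omega)$ and $\Look$ always accepts.
\item For every $\pi$ there is a $z$ such that, for all $\omega$ with $v_\pi(\omega)\ne F(z,\omega)$, $\Look$ accepts with probability at most $1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The language
\[
A_1=\{((n,\omega,v),H(z)) : z\in\{0,1\}^N,\ F(z,\omega)=v\}
\]
is in $\NP$, because $|H(z)|\ge N\ge n$. Let $U_1$ be its verifier from Proposition~\ref{prop:mie} with $\delta=1/16$. For coins $\rho$, let $G(n,\omega,v,\rho)$ list the positions that $U_1$ queries and the truth table of its decision. Then $G$ is computable in time $\poly(\lambda)$. We pad $\rho$ and each field of $G$ to a fixed constant multiple of $\lambda$ bits.

Let $A_2$ consist of the pairs $(\lambda,H(w))$, with $\lambda$ written in binary, where
\[
w=(n,\omega,v,\rho,G(n,\omega,v,\rho))
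\]
and $n$ has $\lambda$ digits. The length of $w$ is a fixed multiple of $\lambda$, so $\lambda\le|H(w)|\le\poly(\lambda)$ and $A_2\in\NP$. Let $U_2$ be its verifier, again with $\delta=1/16$. It runs in time $\poly(\log\lambda)$, which is $O(\lambda)$.

The oracle stores the following objects in regions distinguished by a short address prefix:
\begin{itemize}
\item one string $Z$ of length $|H(0^N)|$;
\item for each $\omega$, a value $v(\omega)$ and a proof $\Pi_\omega$ for $U_1$;
\item for each $(\omega,\rho)$, a claimed value $\widetilde G(\omega,\rho)$ of $G$ and a proof $\Pi'_{\omega,\rho}$ for $U_2$.
\end{itemize}
Each $v(\omega)$ and each $\widetilde G(\omega,\rho)$ occupies one entry. The other objects use one entry per bit. On input $(n,\omega)$, $\Look$ does the following.
\begin{enumerate}
\item Read and output $v=v(\omega)$. Toss $\rho$, read $\widetilde G=\widetilde G(\omega,\rho)$, and form the string $w=(n,\omega,v,\rho,\widetilde G)$.
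\item Run $U_2$ on $(\lambda,H(w))$ with proof $\Pi'_{\omega,\rho}$, computing each queried bit of $H(w)$ directly from $w$. Reject if $U_2$ rejects.
\item Read the bits of $Z$ and $\Pi_\omega$ listed in $\widetilde G$, and decide by its truth table.
\end{enumerate}
By Lemma~\ref{lem:finger}, each of the $O(1)$ queried bits of $H(w)$ takes time $O(\lambda)$. Addresses are formed by concatenation. Hence the total time is $O(\lambda)$.

For (a), take $Z=H(z)$, the true values of $F$ and $G$, and proofs that are always accepted.

For (b), choose $z$ so that $H(z)$ is a codeword nearest to $Z$. Every other codeword has relative distance at least $1/16$ from $Z$. Suppose that $v(\omega)\ne F(z,\omega)$. Any $z'$ with $F(z',\omega)=v(\omega)$ differs from $z$, so $U_1$ accepts $Z$ and $\Pi_\omega$ for at most a quarter of the strings $\rho$. Fix any other $\rho$. If $\widetilde G$ is the true value of $G$, then Step~3 rejects. If it is not, then $H(w)$ has relative distance at least $1/8$ from every $Y'$ with $(\lambda,Y')\in A_2$, and Step~2 is passed with probability at most $1/4$. So $\Look$ accepts with probability at most $1/4+1/4$. \qed
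\end{proof}

Property (b) holds for each $\omega$ separately. Its constant error can therefore be absorbed exactly by the payments, which lets us preserve very small differences in utility.

\begin{lemma}\label{lem:compile}
Let $T\ge\log n$, and let $S(x,c,\omega,v)\in\{0,\frac12,1\}$ be computable in time $O(T)$ and space $O(\log n)$. Define
\[
\val_c(x)=\max_{z\in\{0,1\}^N}\ \E_\omega\big[S(x,c,\omega,F(z,\omega))\big].
\]
There are a one-prover, one-round protocol with polynomial communication and a two-prover, five-round protocol with $O(\log n)$ communication, each satisfying
\[
u_c(x)=\beta_0+\beta_1\val_c(x)
\]
for some positive constants $\beta_0,\beta_1$. Each verifier uses time $O(T)$ and space and randomness $O(\log n)$, and accesses $x$ only by evaluating $S$ once.
\end{lemma}
\begin{proof}
Fix $x$ and $c$. Given an oracle $\pi$, choose $\omega$ uniformly and run $\Look$. Let $R_0=0$ if it rejects, and $R_0=(1+S(x,c,\omega,v_\pi(\omega)))/2$ if it accepts.

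Let $z$ be the string that Lemma~\ref{lem:look}(b) assigns to $\pi$. For every $\omega$,
\[
\E[R_0\mid\omega]\le\big(1+S(x,c,\omega,F(z,\omega))\big)/2 .
\]
This is immediate if $v_\pi(\omega)=F(z,\omega)$, and otherwise the left side is at most $1/2$. By Lemma~\ref{lem:look}(a), every $z$ has an oracle that attains equality. Hence
\begin{equation}\label{eq:oracle}
\max_\pi\E[R_0]=(1+\val_c(x))/2 .
\end{equation}

In the one-prover protocol, the prover sends $c$ and all of $\pi$, and the verifier pays $R_0$. Entries are padded to a power-of-two length, and an unused first entry holds $c$. An entry can then be located and read in time $O(\log n)$.

For two provers, add dummy queries so that $\Look$ makes exactly $d$ queries, where $d$ is a constant power of two. The protocol is in Figure~\ref{fig:two}.

\begin{figure}[tb]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
\begin{enumerate}[leftmargin=*,nosep]
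\item $P_1$ sends the answer bit $c$.
\item $V$ chooses $\omega$ and the coins of $\Look$, and sends them to $P_1$.
\item $P_1$ sends entries $a_1,\dots,a_d$.
\item $V$ runs $\Look$, answering its $i$th query with $a_i$. Let $t_1,\dots,t_d$ be the addresses queried. $V$ chooses $i$ uniformly and sends $t_i$ to $P_2$.
\item $P_2$ sends an entry. If it differs from $a_i$, then $V$ pays $0$. Otherwise $V$ computes $R_0$ for the run in Step~4 and pays $1-(1-R_0)/d$.
\end{enumerate}
\end{minipage}}
\caption{The two-prover protocol of Lemma~\ref{lem:compile}.}\label{fig:two}
\end{figure}

Prover $P_2$ sees only an address, so its strategy is an oracle $\pi$. Fix the message in Step~2, and let $R_0^\pi$ be the value of $R_0$ when $\Look$ is run with these coins on $\pi$. If $a_i=\pi(t_i)$ for all $i$, then the run in Step~4 is this run, and the payment is $1-(1-R_0^\pi)/d$. Otherwise a mismatch is found with probability at least $1/d$. The expected payment is then at most $1-1/d$, which is no larger. So it is optimal for $P_1$ to answer according to $\pi$, and~\eqref{eq:oracle} gives
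\[
u_c(x)=1-\frac1{2d}+\frac{\val_c(x)}{2d}.
\]
All messages have $O(\log n)$ bits, and the other bounds follow from those for $\Look$ and $S$. \qed
\end{proof}

\paragraph{\bf Sublinear utility gap.}
We now prove the speedup. By Lemma~\ref{lem:hybrid}, a false input helps the provers only as much as the old verifier is likely to read the false part. We charge them a penalty proportional to that same probability.

\begin{proof}[of Theorem~\ref{thm:speedup}]
Let $V$ be the given verifier. Let $Q$ be the least power of two with $Q\ge q$, and let $\mu$ be the least integer with $2^\mu\ge16Qg$. We apply Lemma~\ref{lem:compile} to the functions $F$ and $S$ in Figure~\ref{fig:speedup}.

\begin{figure}[tb]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
The string $z$ encodes an input $y\in\{0,1\}^n$ and a table $s$. Disjoint parts of $\omega$ encode, in this order, a fingerprint seed $\sigma$ for length $B$, coins $r$ for $V$, an index $j\in\{1,\dots,Q\}$, and a multiple $\theta$ of $2^{-\mu}$ in $[0,1)$. Remaining bits are ignored.

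\smallskip
The value $F(z,\omega)$ is defined as follows.
\begin{enumerate}[leftmargin=*,nosep]
\item Run $V$ on input $y$ with coins $r$ against $s$. Let $R$ be the payment.
\item Let $i$ be the index of the $j$th distinct block from which $V$ reads, or $0$ if there is none.
\item Let $f=h_\sigma(y^{(i)})$. Let $e=1$ if $\theta<R/(8Q)$, and $e=0$ otherwise.
\item Output $(c(s),e,f,i)$, padded to $\ell$ bits.
\end{enumerate}

\smallskip
The value $S(x,c,\omega,(c',e,f,i))$ is $0$ if $c'\ne c$. Otherwise it is $(e+1)/2$ if $h_\sigma(x^{(i)})=f$, and $e/2$ if not.
\end{minipage}}
\caption{Simulating a verifier $V$ that reads from at most $Q$ blocks.}\label{fig:speedup}
\end{figure}

The function $F$ is computable in polynomial time, and $\omega$ and $F(z,\omega)$ need $O(\log n)$ bits. By Lemma~\ref{lem:finger}, $S$ takes time $O(B+\log n)$ and space $O(\log n)$, and reads one block of $x$ once.

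Fix $x$, $c$ and $z=(y,s)$. If $c(s)\ne c$, then $S$ is always $0$, so assume $c(s)=c$. Let $p$ be the probability over $r$ that $V$, on input $y$ and against $s$, reads from a block in which $x$ and $y$ differ. For each such $r$, the index $j$ selects such a block with probability at least $1/Q$. The seed $\sigma$ is independent of $(r,j)$, so
\[
\Pr[h_\sigma(x^{(i)})\ne f]\ge\frac{p}{8Q}.
\]
The definition of $e$ gives
\[
\frac{u(s;y)}{8Q}\le\E[e]\le\frac{u(s;y)}{8Q}+2^{-\mu}.
\]
By Lemma~\ref{lem:hybrid}, $u(s;y)-p\le u(s;x)\le u_c(x)$. Therefore
\[
\E[S]\le\frac12\left(1+\frac{u(s;y)-p}{8Q}+2^{-\mu}\right)\le\frac12+\frac{u_c(x)}{16Q}+\frac1{32Qg}.
\]
Conversely, take $y=x$ and a table $s$ that attains $u_c(x)$. The fingerprints then always agree, and $\E[S]\ge\frac12+u_c(x)/(16Q)$. Combining the two bounds with the gap of $V$,
\[
\val_{L(x)}(x)-\val_{1-L(x)}(x)>\frac1{16Qg}-\frac1{32Qg}=\frac1{32Qg}.
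\]
Both protocols of Lemma~\ref{lem:compile} thus have gap $O(qg)$. \qed
\end{proof}

To get Theorem~\ref{thm:main}, we speed up a protocol that, as in~\cite{CMS18}, rewards each query for which the prover exhibits a witness.

\begin{lemma}\label{lem:score}
Let $L\in\PNPq{\gamma}$. There are a proper function $\Gamma=O(\gamma)$ and a polynomial-time computable binary fraction $\score(x,c,\tau)\in[0,1-1/\Gamma]$, with $\tau$ of polynomial length, such that
\[
\max_\tau\score(x,L(x),\tau)\ge\max_\tau\score(x,1-L(x),\tau)+1/\Gamma .
\]
\end{lemma}
\begin{proof}
Let $M$ decide $L$ with at most $\Gamma-2$ nonadaptive queries to SAT, where $\Gamma=O(\gamma)$ is proper and a power of two. The string $\tau$ lists one assignment for each query. Let $J$ be the set of queries satisfied by their listed assignments. The score is $(|J|+1)/\Gamma$ if $M$ outputs $c$ when exactly the queries in $J$ are answered positively. Otherwise it is $0$.

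Let $J^*$ be the set of satisfiable queries, so that always $J\subseteq J^*$. The correct bit can score $(|J^*|+1)/\Gamma$. The wrong bit has a positive score only if $J\ne J^*$, so it scores at most $|J^*|/\Gamma$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Consider the protocol in which the prover sends $(c,\tau)$, and the verifier reads all of $x$ and pays $\score(x,c,\tau)$. It is randomness-efficient and has gap $2\Gamma$. Apply Theorem~\ref{thm:speedup} with $q=\lceil n/B\rceil=O(n/B)$. \qed
\end{proof}

\paragraph{\bf Constant utility gap.}
The factor $n/B$ disappears if the language is encoded. Fix an asymptotically good code with efficient decoding, such as Spielman's~\cite{Spi96}. After padding, this gives an integer $\kappa$, a constant $\delta>0$ that we take to be a power of $1/2$, and polynomial-time maps
\[
\Enc:\{0,1\}^m\to\{0,1\}^{\kappa m},\qquad \Dec:\{0,1\}^{\kappa m}\to\{0,1\}^m
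\]
for every $m$. They satisfy $\Dec(y)=z$ whenever $y$ differs from $\Enc(z)$ in at most $\delta\kappa m$ positions.

Let $\Enc(L)=\{\Enc(z):z\in L\}$ and $\hat\gamma(n)=\gamma(\lceil n/\kappa\rceil)$. Note that $\Enc(L)$ is an ordinary language. A string one bit away from a member is a non-member, and the protocol must say so.

\begin{theorem}\label{thm:code}
For every language $L$ and every proper $\gamma$,
\[
L\in\PNPq{\gamma}\iff\Enc(L)\in\MRIP[\log n,\hat\gamma].
\]
The same holds for $\RIP$. In both cases the verifier need only read one input bit.
\end{theorem}
\begin{proof}
If $\Enc(L)$ has such a protocol, then $\Enc(L)\in\PNPq{\hat\gamma}$ by Lemma~\ref{lem:threshold}. Encoding the input then decides $L$ with $O(\gamma)$ queries.

Conversely, let $L\in\PNPq{\gamma}$. We give a randomness-efficient protocol for $\Enc(L)$ with gap $O(\hat\gamma)$ that reads two input bits. Theorem~\ref{thm:speedup} with $B=1$ and $q=2$ then completes the proof. If $\kappa$ does not divide $n$, the verifier pays $1-c$. For $n=\kappa m$, it follows Figure~\ref{fig:code}, with $\score$ and $\Gamma=\Gamma(m)$ from Lemma~\ref{lem:score}.

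\begin{figure}[tb]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
\begin{enumerate}[leftmargin=*,nosep]
\item The prover sends $c$, a string $y\in\{0,1\}^n$, and $\tau$.
\item $V$ computes $z=\Dec(y)$ and $y'=\Enc(z)$. Let $i$ be the first position where $y$ and $y'$ differ, or $0$ if $y=y'$.
\item $V$ chooses $j\in\{0,\dots,2^\lambda-1\}$ uniformly. If $x_i\ne y_i$ or $x_j\ne y_j$, it pays $0$.
\item Otherwise it pays $1-\frac\delta2(1-R)$, where $R=\score(z,c,\tau)$ if $y=y'$, and $R=1-c$ if $y\ne y'$.
\end{enumerate}
\end{minipage}}
\caption{A protocol for $\Enc(L)$ that reads two input bits.}\label{fig:code}
\end{figure}

\smallskip\noindent{\bf Case 1.} The input $x$ is not a codeword. Sending $c=0$ and $y=x$ earns $1$. With $c=1$ we always have $R\le1-1/\Gamma$, so the payment is at most $1-\delta/(2\Gamma)$.

\smallskip\noindent{\bf Case 2.} The input is $x=\Enc(z^*)$. Suppose the prover sends $y\ne x$. If $y$ differs from $x$ in at most $\delta n$ positions, then $y'=x$ and the test at $i$ fails. Otherwise the test at $j$ fails with probability at least $\delta n/2^\lambda\ge\delta/2$. Either way the expected payment is at most $1-\delta/2$, and sending $y=x$ earns at least that much. Hence
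\[
u_c(x)=1-\frac\delta2\Big(1-\max_\tau\score(z^*,c,\tau)\Big).
\]
By Lemma~\ref{lem:score}, the wrong bit again loses at least $\delta/(2\Gamma)$.

\smallskip
The protocol therefore has gap $4\Gamma/\delta=O(\hat\gamma)$. \qed
\end{proof}

\begin{corollary}
$\MRIP[\log n,1]$ contains an $\NP$-complete language.
\end{corollary}
\begin{proof}
The class contains $\Enc(\overline{\mathrm{SAT}})$. It is closed under complement, since the verifier can negate the answer bit before computing the payment. The complement of $\Enc(\overline{\mathrm{SAT}})$ consists of the non-codewords and the encodings of satisfiable formulas. It is in $\NP$, and $\Enc$ reduces SAT to it. \qed
\end{proof}

\section{Verification in Logarithmic Space}

At the other end of the tradeoff the verifier reads all of its input, and we obtain an exact characterization with no encoding.

\begin{theorem}\label{thm:space}
For every proper $\gamma$,
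\[
\MRIP[n,\gamma]=\RIP[n,\gamma]=\PNPq{\gamma}.
\]
This is also the class of all languages that have a randomness-efficient rational proof with gap $O(\gamma)$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:main} with $B$ the least power of two that is at least $n$. This places $\PNPq{\gamma}$ in the first two classes. Their protocols are randomness-efficient, and by Lemma~\ref{lem:threshold} every randomness-efficient rational proof with gap $O(\gamma)$ decides a language in $\PNPq{\gamma}$. \qed
\end{proof}

If the verifier were allowed polynomial time and space, logarithmic communication would follow routinely from the PCP theorem. The verifier here is much weaker. Since the input is a single block, it can compute $h_\sigma(x)$ in one linear-time pass before the interaction begins, and keep only $n$, $\sigma$ and this bit. The rest of the protocol takes time $O(\log n)$.

The next lemma shows that logarithmic communication requires the second prover unless $\mathsf P=\NP$.

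\begin{lemma}
If $L$ has a one-prover randomness-efficient rational proof with $O(\log n)$ communication, then $L\in\mathsf P$.
\end{lemma}
\begin{proof}
The tree of transcripts has polynomial size. Label each leaf with the sum, over the coin sequences consistent with it, of probability times payment. A single prover sees the whole transcript, so a strategy is a choice of one child at each prover node. Its expected payment is the total label of the leaves that these choices allow. Taking sums at verifier nodes and maxima at prover nodes thus computes $u_0(x)$ and $u_1(x)$. \qed
\end{proof}

\section{Relationship Between Verification Time and Utility Gap}

We now ask whether the gap $O(\gamma n/B)$ can be improved. The bounds in this section are stated in terms of the number of input bits read, which is at most the running time.

\paragraph{\bf Constantly many queries.}
The factor $n/B$ is needed even for very simple languages. The next theorem puts no limit on time, randomness, communication, rounds or provers.

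\begin{theorem}\label{thm:parity}
If a rational proof for parity reads at most $q$ input bits and has gap $g$, then $qg>n$. For majority and odd $n$, we have $qg>(n+1)/2$.
\end{theorem}
\begin{proof}
Fix an optimal strategy $s_x$ for each input $x$. Suppose $x$ and $y$ differ only in position $i$ and have different answers. Then $s_x$ reports the wrong answer on $y$, so by Lemma~\ref{lem:hybrid},
\[
u^*(y)-1/g>u(s_x;y)\ge u^*(x)-w_i(s_x;x).
\]
Adding the same inequality with $x$ and $y$ exchanged gives
\[
w_i(s_x;x)+w_i(s_y;y)>2/g .
\]
Suppose such pairs form a $\Delta$-regular graph on $\nu$ inputs, and sum over its edges. Each input contributes at most $q$ to the left side, so $\nu q>(\nu\Delta/2)(2/g)$. Thus $qg>\Delta$. For parity, take the whole cube, where $\Delta=n$. For majority, take its two middle levels, where $\Delta=(n+1)/2$. \qed
\end{proof}

\begin{corollary}
Let $B\ge\log n$ be a block size. With verification time $O(B)$, every language in $\PNPq{1}$ has gap $O(n/B)$, and parity requires gap $\Omega(n/B)$. In particular, the best gap that covers all of $\NP$ in logarithmic time is $\Theta(n/\log n)$.
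\end{corollary}

\paragraph{\bf A growing number of queries.}
Theorem~\ref{thm:parity} leaves room for a gap of $O(\gamma+n/B)$. We show that, for $B\ge\gamma n^\varepsilon$, the two costs multiply. The assumption is $\mathsf{coNP}\not\subseteq\NP/\mathrm{poly}$, which holds unless the polynomial hierarchy collapses to its third level~\cite{Yap83}.

\begin{theorem}\label{thm:ph}
Let $\varepsilon>0$, and let $\gamma$ and $q$ be proper with $\gamma n^\varepsilon\le q\le n$ for all large $n$. Unless $\mathsf{coNP}\subseteq\NP/\mathrm{poly}$, some language in $\PNPq{\gamma}$ has no randomness-efficient rational proof that reads $O(q)$ input bits and has gap $o(\gamma n/q)$.
\end{theorem}

The input will contain about $n/q$ groups of $\gamma$ formulas, and a counter that selects one group. Making the selected formulas unsatisfiable, one at a time, lowers the optimal payment by $\gamma/g$. Moving to the next group restores only $O(q/n)$ of it.

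\begin{proof}
We may assume that $\varepsilon<1$ is rational. Put $K=\lceil n/q\rceil$ and $m=\lfloor n^\varepsilon/4\rfloor$. For large $n$ we have $K\gamma m\le n/2$ and $K\le n/4$; the language $L$ rejects all shorter inputs. Parse an input as $(\phi_1,\dots,\phi_{K\gamma},y)$, where each formula has $m$ bits and $y$ consists of the remaining bits, of which there are at least $n/2$. Formulas can be padded, and malformed strings count as unsatisfiable. Let $j$ be the Hamming weight of $y$. The input is in $L$ if $j<K$ and an odd number of $\phi_{j\gamma+1},\dots,\phi_{(j+1)\gamma}$ are satisfiable. Clearly $L\in\PNPq{\gamma}$.

Suppose $L$ has a randomness-efficient rational proof that reads at most $Cq$ input bits and has gap $g=o(\gamma n/q)$. Fix any $n$ that is large enough for the conditions above, for satisfiable and unsatisfiable $m$-bit formulas to exist, and for
\begin{equation}\label{eq:small}
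g\le\frac{\gamma n}{(4C+1)q}.
\end{equation}
We show that a fixed $\NP$ machine with $\poly(n)$ bits of advice recognizes the unsatisfiable $m$-bit formulas. Every large $m$ arises from some $n=\poly(m)$, so this gives $\mathsf{coNP}\subseteq\NP/\mathrm{poly}$.

We try to choose unsatisfiable formulas $\chi_{K\gamma},\dots,\chi_1$, in this order. Suppose $\chi_{t+1},\dots,\chi_{K\gamma}$ have been chosen, and let $0\le j<K$. Define $X(t,j)$ to be the set of inputs
\[
(\psi_1,\dots,\psi_t,\chi_{t+1},\dots,\chi_{K\gamma},y)
\]
in which every $\psi_i$ is satisfiable and $y$ has weight $j$. Let $W(t,j)$ be the maximum of $u^*$ over $X(t,j)$.

\smallskip\noindent{\bf Steps within a group.}
To choose $\chi_t$, let $j=\lceil t/\gamma\rceil-1$ and $c=(t-1-j\gamma)\bmod2$. On $X(t,j)$, the selected group has exactly $t-j\gamma$ satisfiable formulas, so $c$ is the wrong answer there. Consider the test that accepts an $m$-bit formula $\phi$ if there are satisfiable $\psi_1,\dots,\psi_{t-1}$ and a string $y$ of weight $j$ with
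\[
u_c(\psi_1,\dots,\psi_{t-1},\phi,\chi_{t+1},\dots,\chi_{K\gamma},y)\ge W(t,j)-1/g .
\]
By Lemma~\ref{lem:threshold}, this is an $\NP$ test given $n$, $t$, the chosen formulas and the threshold as advice. All expected payments are multiples of one number $2^{-\poly(n)}$, so the threshold can be rounded up to $\poly(n)$ bits without changing the test.

If $\phi$ is satisfiable, the displayed input lies in $X(t,j)$, where $u_c<u^*-1/g\le W(t,j)-1/g$. So the test rejects every satisfiable formula. If it accepts every unsatisfiable formula, we are done. Otherwise let $\chi_t$ be an unsatisfiable formula that it rejects. On $X(t-1,j)$ the correct answer is $c$, so $u^*=u_c$ there, and
\begin{equation}\label{eq:down}
W(t-1,j)<W(t,j)-1/g .
\end{equation}

\noindent{\bf Steps between groups.}
Assume that all the $\chi_t$ get chosen, and let $1\le j<K$. Take an input $x\in X(j\gamma,j-1)$ and a strategy $s$ with $u(s;x)=W(j\gamma,j-1)$. The part $y$ of $x$ has at least $n/2-K\ge n/4$ zeros. One of them, in position $i$, has $w_i(s;x)\le4Cq/n$. Flipping it gives an input in $X(j\gamma,j)$. By Lemma~\ref{lem:hybrid},
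\begin{equation}\label{eq:across}
W(j\gamma,j-1)\le W(j\gamma,j)+4Cq/n .
\end{equation}

Now chain the $K\gamma$ inequalities~\eqref{eq:down} and the $K-1$ inequalities~\eqref{eq:across}. Using $K-1<n/q\le K$ and then~\eqref{eq:small}, we get
\[
W(0,0)<W(K\gamma,K-1)-\frac{K\gamma}{g}+(K-1)\frac{4Cq}{n}\le1+4C-\frac{\gamma n}{qg}\le0 .
\]
Payments are nonnegative, so this is impossible. Hence one of the tests recognizes exactly the unsatisfiable $m$-bit formulas. \qed
\end{proof}

\paragraph{\bf Polynomially many queries.}
The last proof stores about $\gamma n/q$ formulas in the input, so it does not reach logarithmic time. A different hypothesis determines the exponent for every running time. For a class $\mathcal C$, we write $L\in\mathcal C/\mathrm{log}$ if there are $L'\in\mathcal C$ and strings $\alpha_m$ of length $O(\log m)$ such that $L(z)=L'(z,\alpha_{|z|})$ for all $z$.

\begin{theorem}\label{thm:exponent}
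Let $a>0$ be rational and let $\varepsilon>0$. Suppose every language in $\PNPq{n^a}$ has a randomness-efficient rational proof that reads at most $q\ge1$ input bits and has gap $g$, where $qg=O(n^{1+a-\varepsilon})$. Then $\PNP\subseteq\PNPq{n^k}/\mathrm{log}$ for some fixed $k$.
\end{theorem}
\begin{proof}
Let $k=\lceil\max\{a,2a/\varepsilon\}\rceil$. We show that for every integer $b>k$,
\begin{equation}\label{eq:save}
\PNPq{n^b}\subseteq\PNPq{n^{b-1}}/\mathrm{log} .
\end{equation}
This suffices. Attaching logarithmic advice changes the input length by at most a constant factor, so we can apply~\eqref{eq:save} again to the language $L'$. After $b-k$ applications the total advice is still logarithmic.

Let $L\in\PNPq{n^b}$, and consider its inputs $z$ of length $m$. Put $t=\lceil m^{b/a-1}\rceil$ and $n=mt=\Theta(m^{b/a})$, and note that $n$ determines $m$. View $x\in\{0,1\}^n$ as $m$ rows of length $t$, and let $z(x)$ be the string of row parities. Let $L^\oplus$ contain the strings $x$ of these lengths with $z(x)\in L$. Then $L^\oplus\in\PNPq{n^a}$. Take the assumed protocol for $L^\oplus$, rounding $g$ up to an integer.

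Let $U$ be the maximum of $u^*$ over $\{0,1\}^n$, attained by an input $x_0$ and a strategy $s_0$. In each row, pick a position that minimizes $w_i(s_0;x_0)$. The picked positions have total weight at most $q/t$. Flipping a suitable subset of them in $x_0$ produces any desired row parities. Define
\[
\Psi_c(z)=\max\{u_c(x):z(x)=z\}.
\]
Lemma~\ref{lem:hybrid} and the definition of the gap give, for every $z$,
\[
U-q/t\le\Psi_{L(z)}(z)\le U,\qquad \Psi_{1-L(z)}(z)<\Psi_{L(z)}(z)-1/g .
\]
Hence $j^*=\lfloor g\Psi_{L(z)}(z)\rfloor$ lies between $\lfloor gU\rfloor-\lceil gq/t\rceil$ and $\lfloor gU\rfloor$. Since $\varepsilon b/a\ge2$,
\[
gq/t=O(m\,n^{a-\varepsilon})=O(m^{1+b-\varepsilon b/a})=O(m^{b-1}).
\]

The advice consists of $g$ and $\lfloor gU\rfloor$, which take $O(\log m)$ bits. For a large enough constant $C$, ask whether $\Psi_c(z)\ge j/g$, for both bits $c$ and all integers $j$ from $\lfloor gU\rfloor-Cm^{b-1}$ to $\lfloor gU\rfloor$. These are $\NP$ queries: guess $x$ and apply Lemma~\ref{lem:threshold}. The largest $j$ with a positive answer is $j^*$, and only $c=L(z)$ gets a positive answer there. The machine makes $O(m^{b-1})$ queries whatever advice it receives, which proves~\eqref{eq:save}. \qed
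\end{proof}

\begin{remark}
We do not show that the conclusion of Theorem~\ref{thm:exponent} collapses the polynomial hierarchy. Some hypothesis of this kind is needed, however. If $\PNP=\PNPq{n^k}$, then Theorem~\ref{thm:main} gives $qg=O(n^{1+k})$ for all of $\PNP$, and the exponent $1+a$ is not optimal for $a>k$.
\end{remark}

\end{document}
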